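# Minimax Risk of Large Minimum Variance Portfolios Estimated from Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close one can get to the minimum variance portfolio of $p$ assets from $n$ noisy high-frequency prices per asset, when $n^{1/2}\le p\le n^3$. The benchmark model has constant volatility, synchronous trades and standard Gaussian noise. Its covariance matrix has bounded average variance and smallest eigenvalue at least one. With no further structure, the minimax ratio of actual to minimal portfolio variance has order $(p^2/n)^{2/5}$. We also find the order when at most $k$ eigenvalues are unbounded, for every $k\ge1$. It is $(p^2/n)^{1/4}$ for $k\le n^{1/2}$. In contrast, portfolios built from positive definite rotation-equivariant covariance estimators have a minimax ratio of order $(p^2/n)^{1/2}$, already for $k=1$. The optimal rates are attained by a regularized realized covariance matrix that is allowed to be indefinite. The rate $(p^2/n)^{2/5}$ persists, up to a factor $\log^2 n$, under arbitrary adapted volatility and drift of bounded average size and conditionally independent sub-Gaussian noise. For $p\le n^{4/3}$ it also persists under non-synchronous trading.

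*Key words and phrases.* High frequency data; Microstructure noise; Minimum variance portfolio; Minimax rate; Rotation equivariance; Negative ridge.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

High-frequency prices promise enough data to manage the risk of a large portfolio over a short period. Microstructure noise takes much of this promise back. For estimating a volatility, $n$ noisy prices are worth about $n^{1/2}$ clean returns (Gloter and Jacod, 2001). A market with as many assets as trading times is therefore far into the high-dimensional range, and it is not obvious what portfolio can still be learned.

Most existing guarantees impose structure. Fan et al. (2012) bound the gross exposure, Aït-Sahalia and Xiu (2017) use a factor model with sparse residual covariance, and Cai et al. (2020) assume a sparse precision matrix. Random matrix results avoid such assumptions, but concern data without noise (El Karoui, 2010) or dimensions of order at most $n^{1/2}$ (Xia and Zheng, 2018).

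Lam and Feng (2018) address noisy data with $p$ proportional to $n$ and no sparsity. Their estimator NERIVE follows two principles shared with the nonlinear shrinkage of Ledoit and Wolf (2012) and Lam (2016): it is rotation-equivariant, and it is designed to be positive definite. Without factors, their bound on portfolio variance has the order $p^{-1}$, which equal weights also attain. With pervasive factors they take $p\asymp n^{2/3}$, obtain the bound $O_P(p)$, and leave tighter bounds open. This raises two questions. What risk is attainable when the spectrum is unrestricted? Do the two principles cost anything?

We answer both for $n^{1/2}\le p\le n^3$. Consider constant volatility, synchronous trades and standard Gaussian noise. Let the covariance matrix satisfy $\Sigma\succeq I$ and $\operatorname{tr}\Sigma=O(p)$, with at most $k$ unbounded eigenvalues, or factors, of arbitrary strength. The minimax ratio of actual to minimal variance has the following orders.

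| Number of factors | All portfolios | Positive definite, equivariant plug-in |
|---|---|---|
| $1\le k\le n^{1/2}$ | $(p^2/n)^{1/4}$ | $(p^2/n)^{1/2}$ |
| $n^{1/2}\le k\le (pn^2)^{1/5}$ | $(pk^3)^{1/2}/n$ | $(p^2/n)^{1/2}$ |
| larger $k$, or no structure | $(p^2/n)^{2/5}$ | $(p^2/n)^{1/2}$ |

Thus the two principles together cost a power of $p^2/n$, whatever realized measure and eigenvalue rule are used. Section 3.2 extends the unstructured rate, up to a factor $\log^2 n$, to stochastic volatility with leverage, and for $p\le n^{4/3}$ to non-synchronous trading.

The exponent $2/5$ has a simple origin. A sample of $M$ pre-averaged returns can miss directions whose variance is of order $p/M$. For $M\ll p$, noise adds about $pM/n$ to each nonzero sample eigenvalue. Balancing these two quantities gives the familiar $M=n^{1/2}$. However, noise adds nearly the *same* amount to all these eigenvalues, with fluctuations of order only $(pM^3)^{1/2}/n$. Subtracting the common amount destroys positive definiteness but moves the balance to $M=(pn^2)^{1/5}$. The number of useful returns then grows with the number of assets.

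The ingredients of this correction are known. Yata and Aoshima (2012) subtract a noise level from the eigenvalues of a Gram matrix, and Abbe et al. (2022) analyze deletion of its diagonal. Kobak et al. (2020) and Tsigler and Bartlett (2023) show that negative ridge penalties can help in regression, and our Theorem 2 is close in spirit to the latter paper. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) show that errors in sample eigenvectors leave optimized portfolios underhedged, which is the mechanism behind Theorem 4. Chang et al. (2026) study minimum norm portfolios when assets outnumber returns.

To our knowledge, the minimax rates, their lower bounds, and the barrier for the whole positive definite equivariant class are new. The main technical step is the lower bound with many factors. It conceals the correct hedge behind nuisance factors whose strengths follow a power law.

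Section 2 gives the model and the portfolios, and Section 3 the theorems. Section 4 discusses implementation and Section 5 concludes. The theorems are proved in Section 6.

## 2 Framework and Methodology

The log-prices of $p$ assets follow
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1].$$
Write $c_t=\sigma_t\sigma_t^T$ and $\Sigma=\int_0^1c_t\,dt$. Let $0=v_0<\dots<v_n=1$ be the all-refresh times, and let $t_s^a\in(v_{s-1},v_s]$ be the previous-tick time of asset $a$. We observe
$$Y(s)=X(s)+\epsilon(s),\qquad X(s)=\big(X^{(a)}_{t_s^a}\big)_{a\le p},\qquad s=1,\dots,n.$$

A portfolio is a vector $w$ with $\mathbf 1^Tw=1$. Its actual variance is $R(w)=w^T\Sigma w$, and we put
$$R_\rho=\min_{\mathbf 1^Tw=1}\{R(w)+\rho|w|^2\},\qquad \rho\ge0.$$
Thus $R_0$ is the variance of the theoretical minimum variance portfolio. Note that
$$\Sigma\succeq I\quad\text{implies}\quad R_\rho\le(1+\rho)R_0.\tag{2.1}$$
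Under constant volatility, $R(\hat w)$ is also the out-of-sample variance of an estimated portfolio $\hat w$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i(\Sigma)=0$ for $i>p$. Finally, $e=p^{-1/2}\mathbf 1$ and $Q=I-ee^T$.

### 2.1 Pre-Averaged Returns

We use a simple form of the pre-averaging of Jacod et al. (2009). For a block length $h$, define
$$\bar Y_i=\frac1h\sum_{s=ih+1}^{(i+1)h}Y(s),\qquad z_i=\bar Y_i-\bar Y_{i-1},\qquad 1\le i\le\lfloor n/h\rfloor-1.$$
The usual choice is $h\asymp n^{1/2}$. When there are many factors we use shorter blocks, in which noise dominates each return.

### 2.2 The Proposed Portfolios

Let $Z$ be a $p\times M$ matrix of pre-averaged returns, $B$ a symmetric $M\times M$ matrix and $\rho>0$. Define
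$$\hat a=(Z^TQZ-B+\rho I)^{-1}Z^Te,\qquad \hat w=p^{-1/2}(e-QZ\hat a).\tag{2.2}$$
If the inverse does not exist, use equal weights. We need two versions.

- The portfolio $\hat w_{\rm I}$ uses the $M=\lfloor n/(2h)\rfloor$ returns with odd index and $B=\hat\gamma I$, where $\hat\gamma=\lambda_{\min}(Z^TZ)$.
- The portfolio $\hat w_{\rm II}$ uses all $M=\lfloor n/h\rfloor-1$ returns and $B=\operatorname{tri}(Z^TQZ)$. Here $\operatorname{tri}$ keeps the entries with $|i-j|\le1$ and sets the others to zero.

The first is intended for constant volatility and the second for the general model.

**Proposition 1.** *Let $\hat\Sigma=ZZ^T+(\rho-\hat\gamma)I$. If $\hat\Sigma$ and the matrix in (2.2) are invertible, then $\hat w_{\rm I}=\hat\Sigma^{-1}\mathbf 1/(\mathbf 1^T\hat\Sigma^{-1}\mathbf 1)$.*

*Proof of Proposition 1.* Put $w=e-QZ\hat a$. By (2.2), $Z^Tw=(\rho-\hat\gamma)\hat a$. Hence $Q\hat\Sigma w=(\rho-\hat\gamma)(QZ\hat a+Qw)=0$, so $\hat\Sigma w$ is a nonzero multiple of $\mathbf 1$. □

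This $\hat\Sigma$ is rotation-equivariant. When $M<p$ and $\hat\gamma>\rho$, it has $p-M$ negative eigenvalues.

## 3 Asymptotic Theory

We begin with the benchmark model.

**(B)** The drift and $X_0$ are zero, $c_t=\Sigma$ is constant and non-random, and $t_s^a=v_s=s/n$. The $\epsilon(s)$ are independent $N(0,I_p)$ vectors, independent of $W$.

The first result needs no condition on $\Sigma$.

**Theorem 2.** *Assume (B) and $M\ge1$, and put $j=\lfloor M/4\rfloor$ and*
$$\Lambda=\lambda_{j+1}(\Sigma)+\Big(\frac1M\sum_{i>j}\lambda_i(\Sigma)^2\Big)^{1/2}+\frac Mn\big\{(pM)^{1/2}+M\big\}.$$
*There are absolute constants $C_0,C,c>0$ such that, if $\rho\ge C_0\Lambda$, then $R(\hat w_{\rm I})\le CR_\rho$ with probability at least $1-Ce^{-cM}$.*

Fix $K\ge2$. For $1\le k\le p$, let
$$\mathcal S_k=\{\Sigma:\ \Sigma\succeq I,\ \operatorname{tr}\Sigma\le Kp,\ \lambda_{k+1}(\Sigma)\le K\}.$$
The class $\mathcal S_p$ imposes no structure, and every $\mathcal S_k$ allows pervasive factors. Define
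$$m_*=(pn^2)^{1/5},\qquad m_k=\min\{\max(k,n^{1/2}),\,m_*\},\qquad r_k=\frac{(p\,m_k^3)^{1/2}}{n}.$$
For $n^{1/2}\le p\le n^3$ we have $n^{1/2}\le m_k\le m_*\le\min(p,n)$ and $r_p=p/m_*=(p^2/n)^{2/5}$.

**Theorem 3.** *Assume (B), $n^{1/2}\le p\le n^3$ and $1\le k\le p$. For each $\delta\in(0,1)$ there are $c,C,n_0>0$, depending only on $K$ and $\delta$, such that the following hold for $n\ge n_0$.*

*(i) With $h=\lceil n/(32m_k)\rceil$ and $\rho$ a suitable constant multiple of $r_k$,*
$$\inf_{\Sigma\in\mathcal S_k}P_\Sigma\{R(\hat w_{\rm I})\le Cr_kR_0\}\ge1-\delta.$$

*(ii) For every portfolio $\hat w$ computed from the observations,*
$$\sup_{\Sigma\in\mathcal S_k}P_\Sigma\{R(\hat w)\ge cr_kR_0\}\ge1-\delta.$$

**Remark 1.** The matrices used for (ii) have $R_0\le81/p$, so they describe markets that can be fully diversified. When $p\asymp n$, the minimax actual variance over such matrices in $\mathcal S_p$ has order $p^{-3/5}$. Their factors have intermediate strength. The lower bounds of this paper therefore do not apply if all factors are known to be pervasive.

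### 3.1 Positive Definite Rotation-Equivariant Estimators

Call $\hat\Sigma$ rotation-equivariant if replacing every $Y(s)$ by $OY(s)$, with $O$ orthogonal, replaces $\hat\Sigma$ by $O\hat\Sigma O^T$. Write $w(\hat\Sigma)=\hat\Sigma^{-1}\mathbf 1/(\mathbf 1^T\hat\Sigma^{-1}\mathbf 1)$.

**Theorem 4.** *Assume (B) and $n^{1/2}\le p\le n^3$. For each $\delta\in(0,1)$ there are $c,C,n_0>0$, depending only on $K$ and $\delta$, such that the following hold for $n\ge n_0$.*

*(i) For every rotation-equivariant $\hat\Sigma$ there is a $\Sigma\in\mathcal S_1$ with*
$$P_\Sigma\big\{\hat\Sigma\succ0\ \text{ and }\ R(w(\hat\Sigma))\le c\,pn^{-1/2}R_0\big\}\le\delta.$$

*(ii) Let $Z$ contain the odd returns for $h=\lceil n^{1/2}\rceil$, and let $\hat\Sigma=ZZ^T+pn^{-1/2}I$. For every $\Sigma\in\mathcal S_p$, we have $R(w(\hat\Sigma))\le Cpn^{-1/2}R_0$ with probability at least $1-\delta$.*

Part (i) covers linear and nonlinear shrinkage of two-scale, multi-scale, kernel and pre-averaging matrices. It covers NERIVE whenever its eigenbases are unique, as well as equivariant estimators that are not functions of a single realized matrix.

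### 3.2 Extension to Stochastic Volatility and Non-Synchronous Trading

We replace (B) by the following assumptions.

**(D)** The drift is progressively measurable and $|\mu_t|^2\le Kp$.

**(V)** The volatility is progressively measurable and $\operatorname{tr}c_t\le Kp$.

**(E)** Given $(X,\mu,\sigma,W)$, the $\epsilon(s)$ are independent and centered, with $E\exp(x^T\epsilon(s))\le\exp(K|x|^2/2)$ for all $x\in\mathbb R^p$.

**(A)** The observation times are non-random and $\max_s(v_s-v_{s-1})\le K/n$.

No stationarity or continuity of $c_t$ is assumed, and it may depend on the past of $W$ in any way. The noise may be heteroscedastic and dependent across assets.

**Theorem 5.** *Assume (D), (V), (E), (A) and $M\ge2$. Put $\ell=\log(pn)$ and*
$$\Lambda'=\frac{p\ell^2}{M}+\frac Mn\big\{(pM)^{1/2}+M\big\}+\frac{p\ell M^2}{n^2}.$$
*The last term may be dropped if trading is synchronous, meaning $t_s^a=v_s$ for all $a$ and $s$. There are $C_0,C$, depending only on $K$, such that if $\rho\ge C_0\Lambda'$, then with probability at least $1-C/n-Ce^{-M}$,*
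$$R(\hat w_{\rm II})+\rho\|\hat w_{\rm II}\|_{\max}^2\le CR_\rho.$$

**Corollary 6.** *Assume (D), (V), (E), (A) and $\Sigma\succeq I$. Let $n^{1/2}\le p\le n^{4/3}$, or $n^{1/2}\le p\le n^3$ if trading is synchronous. Take $h=\lceil n/m_*\rceil$ and let $\rho$ be a sufficiently large constant multiple of $r_p\log^2n$. Then, with probability tending to one as $n\to\infty$,*
$$R(\hat w_{\rm II})\le C(p^2/n)^{2/5}(\log n)^2R_0,\qquad \|\hat w_{\rm II}\|_{\max}\le CR_0^{1/2}.$$

Model (B) with $\Sigma\in\mathcal S_p$ satisfies these assumptions. By Theorem 3(ii), the first bound is therefore optimal up to the factor $\log^2n$.

Suppose in particular that $p\asymp n$ and $R_0=O_P(1/p)$, with any number of pervasive factors. Then the variance is $O_P(p^{-3/5}\log^2p)$ and the maximum exposure is $O_P(p^{-1/2})$. The bounds of Lam and Feng (2018, Theorem 5) for NERIVE with pervasive factors are $O_P(p)$ and $O_P(p^{1/2})$.

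## 4 Practical Implementation

Formula (2.2) requires one $M\times M$ linear system and $O(pn+pM^2+M^3)$ operations. No $p\times p$ matrix is formed, and the noise covariance is not estimated.

For $p\asymp n$ and no structure, the theory calls for blocks of about $n^{2/5}$ refresh times, against the usual $n^{1/2}$. The choice of $\rho$ uses the bound $K$, and the faster rates in Theorem 3 use an upper bound on $k$. We have not optimized the constants, and we make no claim about performance at particular sample sizes.

## 5 Conclusion

In the benchmark model with $n^{1/2}\le p\le n^3$, the unavoidable inflation of portfolio variance has order $(p^2/n)^{2/5}$ without structure and $(p^2/n)^{1/4}$ with few factors. Requiring a positive definite rotation-equivariant covariance estimate raises both to $(p^2/n)^{1/2}$.

Three questions remain open: data-driven tuning, whether the logarithms in Corollary 6 are needed, and the rate under non-synchronous trading when $p>n^{4/3}$.

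## 6 Proof of Theorems

The constants $c$ and $C$ may change from line to line. We use the following bound of Davidson and Szarek (2001, Theorem II.13). The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

Both upper bounds rest on one deterministic lemma.

**Lemma 1.** *Let $Z=U+E$, $N\succeq0$ and $\kappa\ge1$. Suppose that*

*(a) $\Sigma\preceq\kappa UU^T+N$, $\ UU^T\preceq\kappa(\Sigma+\rho I)$ and $\|N\|\le\kappa\rho$;*

*(b) $\|E^TQE-B\|\le\rho/4$;*

*(c) $|E^Tx|^2\le\rho|x|^2/16$ for all $x$ in the span of $e$ and the columns of $U$;*

*(d) $\|N^{1/2}QE\|^2\le\kappa\rho^2$.*

*Then the inverse in (2.2) exists and $R(\hat w)\le C\kappa^2R_\rho$. If also every row of $QE$ has squared norm at most $\kappa\rho$, then $\rho\|\hat w\|_{\max}^2\le C\kappa^2R_\rho$.*

*Proof of Lemma 1.* Put $A=U^TQU+\rho I$ and $\Delta=E^TQE-B$. The matrix inverted in (2.2) is
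$$\hat A=A+U^TQE+E^TQU+\Delta.$$
For every $a$, condition (c) gives $2|a^TE^TQUa|\le\frac12\rho^{1/2}|a|\,|QUa|\le\frac14a^TAa$. Together with (b), this shows $\hat A\succeq A/2$.

Let $y=Z^Te$. Then $\hat a^TA\hat a\le2\hat a^Ty$, and hence $\hat a^TA\hat a\le4y^TA^{-1}y$.

Let $w$ be $p^{1/2}$ times the minimizer defining $R_\rho$, and put $\Omega=|U^Tw|^2+\rho|w|^2$. Since $e^Tw=1$, we have $|w|\ge1$ and $\rho\le\Omega\le2\kappa pR_\rho$. Moreover $y=U^Tw-U^TQw+E^Te$ and $\|A^{-1/2}U^TQ\|\le1$. Therefore
$$|A^{-1/2}y|\le\rho^{-1/2}|U^Tw|+\tfrac54|w|\le(3\Omega/\rho)^{1/2}.$$
It follows that
$$|QU\hat a|^2+\rho|\hat a|^2\le12\Omega/\rho.\tag{6.1}$$

Write $x=e-QU\hat a$ and $w^\circ=p^{1/2}\hat w=x-QE\hat a$. By (6.1), $|x|^2\le13\Omega/\rho$. The equation $\hat A\hat a=y$ rearranges to
$$U^Tw^\circ=-E^Tx+(\Delta+\rho I)\hat a.$$
Conditions (b) and (c) now give $|U^Tw^\circ|^2\le36\Omega$. Conditions (a) and (d) give
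$$w^{\circ T}Nw^\circ\le2\kappa\rho|x|^2+2\kappa\rho^2|\hat a|^2\le50\kappa\Omega.$$
Hence $pR(\hat w)\le86\kappa\Omega$. Under the row condition, $\|w^\circ\|_{\max}^2\le2|x|^2+2\kappa\rho|\hat a|^2\le50\kappa\Omega/\rho$. □

**Lemma 2.** *Let $\Xi$ have $M$ independent centered columns $\xi_i\in\mathbb R^p$ with $E\exp(x^T\xi_i)\le\exp(s^2|x|^2/2)$.*

*(i) For a fixed matrix $T$ and $t\ge M$, with probability at least $1-e^{-t}$,*
$$\|T\Xi\|^2\le Cs^2(\|T\|_F^2+t\|T\|^2).$$

*(ii) With probability at least $1-e^{-M}$, the off-diagonal part of $\Xi^TQ\Xi$ has norm at most $Cs^2\{(pM)^{1/2}+M\}$.*

*(iii) If the $\xi_i$ are $N(0,\Psi)$, then with probability at least $1-e^{-M}$,*
$$\|\Xi^T\Xi-(\operatorname{tr}\Psi)I\|\le C(M^{1/2}\|\Psi\|_F+M\|\Psi\|).$$

*Proof of Lemma 2.* These bounds are standard. The unit sphere of $\mathbb R^M$ has a $1/4$-net of size $9^M$. It thus suffices to prove exponential tail bounds for a fixed unit vector $a$ and take a union bound.

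The vector $\zeta=\Xi a$ satisfies the same moment bound as the columns. Writing $\exp(\theta|T\zeta|^2)$ as a Gaussian integral gives
$$E\exp(\theta|T\zeta|^2)\le\det(I-2\theta s^2TT^T)^{-1/2},\qquad 0\le2\theta s^2\|T\|^2<1.\tag{6.2}$$
Taking $\theta=(4s^2\|T\|^2)^{-1}$ shows $|T\zeta|^2\le s^2(2\|T\|_F^2+4t\|T\|^2)$ with probability at least $1-e^{-t}$. This proves (i).

For (ii), let $S=\sum_{i\ne j}a_ia_j\xi_i^TQ\xi_j$. It is the average over subsets $J$ of $4(\sum_{i\in J}a_i\xi_i)^TQ(\sum_{j\notin J}a_j\xi_j)$. Jensen's inequality, independence and (6.2) give
$$Ee^{\theta S}\le(1-16\theta^2s^4)^{-p/2},\qquad |\theta|s^2\le1/8.$$
Thus $|S|\le Cs^2\{(pt)^{1/2}+t\}$ with probability at least $1-2e^{-t}$.

In (iii), $|\zeta|^2$ is a weighted sum of independent $\chi^2_1$ variables. Bernstein's inequality bounds its deviation from $\operatorname{tr}\Psi$ by $C(t^{1/2}\|\Psi\|_F+t\|\Psi\|)$ with probability at least $1-2e^{-t}$. □

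We also record the pre-averaging weights. Under synchronous trading, the price part of $z_i$ is $\int g_i\,dX$. On $(v_{s-1},v_s]$ and for $1\le l\le h$,
$$g_i=\frac{l-1}{h}\ \text{ if } s=(i-1)h+l,\qquad g_i=\frac{h-l+1}{h}\ \text{ if } s=ih+l,\tag{6.3}$$
and $g_i=0$ elsewhere. Hence $\sum_ig_i^2\le1$. Also $\sum_ig_i^2\ge1/2$, except on at most $3h$ refresh intervals at the two ends of $[0,1]$.

*Proof of Theorem 2.* The odd returns are independent $N(0,\tau\Sigma+2h^{-1}I)$ vectors, with $h/(2n)\le\tau\le h/n$. Thus $\tau\asymp1/M$ and $1/h\asymp M/n$.

Split the spectral decomposition as $\Sigma=\Sigma_1+N$, where $\Sigma_1$ carries the $j$ largest eigenvalues. We may write $Z=U+E$ with $U$ and $E$ independent. Their columns are independent $N(0,\tau\Sigma_1)$ and $N(0,\Psi)$ vectors respectively, where $\Psi=\tau N+2h^{-1}I$. Note that
$$M^{1/2}\|\Psi\|_F+M\|\Psi\|\le C\Lambda.$$

Let $\Pi$ project onto the span of $e$ and the range of $\Sigma_1$. By the singular value bound and Lemma 2, with probability at least $1-Ce^{-cM}$,
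$$c\Sigma_1\preceq UU^T\preceq C\Sigma_1,\qquad \Delta_0:=\|E^TE-(\operatorname{tr}\Psi)I\|\le C\Lambda,\qquad \vartheta^2:=\|\Pi E\|^2\le C\Lambda,\tag{6.4}$$
and
$$\|N^{1/2}QE\|^2\le C(\|N\|_F\|\Psi\|_F+M\|N\|\,\|\Psi\|)\le C\Lambda^2.$$
The last bound applies Lemma 2(i) to a standard Gaussian matrix with $T=N^{1/2}Q\Psi^{1/2}$. Conditions (a), (c) and (d) of Lemma 1 follow, with an absolute $\kappa$, when $C_0$ is large.

It remains to check (b). Since $U$ has rank less than $M$, it has a nontrivial kernel. Hence $\hat\gamma\le\operatorname{tr}\Psi+\Delta_0$. For every unit vector $a$,
$$|Za|^2\ge|Ua|^2-2\vartheta|Ua|+|Ea|^2\ge\operatorname{tr}\Psi-\Delta_0-\vartheta^2.$$
Finally $\|E^TE-E^TQE\|=|E^Te|^2\le\vartheta^2$. Therefore $\|E^TQE-\hat\gamma I\|\le2\Delta_0+2\vartheta^2\le\rho/4$, and Lemma 1 applies. □

*Proof of Theorem 3(i).* The choice of $h$ gives $M\asymp m_k$. Moreover, either $M\ge4m_k$ or $m_k>n/32$. Since $m_k\le p$, the last term of $\Lambda$ is at most $Cr_k$.

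If $k\le M/4$, the other two terms sum to at most $K+K(p/M)^{1/2}$. This is at most $Cr_k$, because $n^{1/2}\le m_k\le p$.

If $k>M/4$, then either $k>m_k$, which forces $m_k=m_*$, or $m_k>n/32\ge m_*/32$. In both cases $M\asymp m_*$. The trace bound gives $\lambda_{j+1}(\Sigma)\le4Kp/M$ and $\sum_{i>j}\lambda_i(\Sigma)^2\le4K^2p^2/M$. So these two terms are at most $Cp/m_*\le Cr_k$.

Thus $\Lambda\le Cr_k$. Since $r_k\ge1$, Theorem 2 and (2.1) give the claim. □

For the lower bounds we diagonalize in time. The matrix $(\min(s,s')/n)_{s,s'\le n}$ has eigenvalues
$$t_l=\Big\{4n\sin^2\frac{(2l-1)\pi}{4n+2}\Big\}^{-1}\le\frac{9n}{4l^2}.$$
Under (B), the observations are therefore equivalent to independent vectors
$$x_l\sim N(0,\ \Sigma-I+d_lI),\qquad d_l=1+t_l^{-1}\ge1+\frac{4l^2}{9n},\qquad l=1,\dots,n.$$
In particular, for integers $\nu\ge0$,
$$\sum_ld_l^{-1}\le3n^{1/2},\qquad\sum_{l>\nu}d_l^{-1}\le\frac{5n}{\nu+1}.\tag{6.5}$$

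*Proof of Theorem 3(ii).* Use an orthonormal basis whose first vector is $e$, and put $q=p-1$. A portfolio is then $p^{1/2}w=(1,-v^T)^T$ with $v\in\mathbb R^q$. We draw $\Sigma$ from a prior. It suffices to show that the event $\{\Sigma\in\mathcal S_k,\ R(\hat w)\ge cr_kR_0\}$ has joint probability at least $1-\delta$.

**Case 1: $k<n^{1/2}$.** Put $\theta=r_k=p^{1/2}n^{-1/4}$ and draw $s\sim N(0,I_q/q)$. Let $\Sigma=I+\theta bb^T$ with $b=(1,s^T)^T$, so that
$$pR(w)=1+|v|^2+\theta(1-s^Tv)^2.$$
With probability tending to one, $1/2\le|s|^2\le2$. On that event $\Sigma\in\mathcal S_1$ and $pR_0\le3$.

Write $x_l=\theta^{1/2}by_l+d_l^{1/2}\xi_l$ with $y_l$ and $\xi_l$ standard Gaussian, and reveal the $y_l$. The posterior of $s$ is Gaussian with covariance $(q+\iota)^{-1}I$, where $\iota=\theta\sum_l y_l^2/d_l$. Its mean $\hat s$ satisfies $E|\hat s|^2\le E\iota/q$. For any unit vector $\omega$ computed from the data, (6.5) gives
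$$E(s^T\omega)^2\le(3\theta n^{1/2}+1)/q\le8/\theta.$$

If $pR(\hat w)\le\varepsilon\theta$ with $\varepsilon\le1/4$, then $s^T\hat v\ge1/2$ and $|\hat v|^2\le\varepsilon\theta$. Hence $(s^T\hat v)^2/|\hat v|^2\ge(4\varepsilon\theta)^{-1}$. By Markov's inequality this has probability at most $32\varepsilon$. Take $\varepsilon=\delta/64$.

**Case 2: $k\ge n^{1/2}$.** Let $C_1\ge300$ be an integer, to be chosen in terms of $\delta$. Put
$$L=\lfloor m_k/(16C_1)\rfloor,\qquad J=C_1L,\qquad\theta=(pL^3)^{1/2}/n.$$
For large $n$ we have $\theta\ge cr_k$.

*Step 1: the prior.* Let $[s,V,H]$ be a $q\times(1+J+16L)$ matrix of independent $N(0,1/q)$ entries. Let $u\sim N(0,I_J/J)$ be independent of it. Define
$$\Gamma=\operatorname{diag}\{(16L/i)^{3/4}:1\le i\le16L\},$$
so that $\Gamma\succeq I$ and $\operatorname{tr}\Gamma\le64L$. Take independent standard Gaussian $y_l\in\mathbb R$, $f_l\in\mathbb R^J$, $g_l\in\mathbb R^{16L}$ and $\xi_l\in\mathbb R^p$, and set
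$$x_l=\theta^{1/2}\begin{pmatrix}y_l\\ s\phi_l+Vf_l+H\Gamma^{1/2}g_l\end{pmatrix}+d_l^{1/2}\xi_l,\qquad\phi_l=y_l+u^Tf_l.$$
Given $(s,V,H,u)$, this is model (B) for a matrix $\Sigma\succeq I$ with
$$pR(w)=1+|v|^2+\theta\big\{(1-s^Tv)^2+|u\,s^Tv+V^Tv|^2+|\Gamma^{1/2}H^Tv|^2\big\}.\tag{6.6}$$
The rank of $\Sigma-I$ is at most $1+J+16L\le m_k/8\le\min(k,q/4)$.

Let $\mathcal A$ be the event that $|u|\le2$ and all singular values of $[s,V,H]$ lie in $[1/4,2]$. Its probability tends to one. On $\mathcal A$,
$$\operatorname{tr}\Sigma-p\le\theta\{1+4(5+J+64L)\}\le5\theta J\le p,$$
where the last step uses $L\le m_*/(16C_1)$. Thus $\Sigma\in\mathcal S_k$. The equations $s^Tv=1$, $V^Tv=-u$ and $H^Tv=0$ have a solution with $|v|^2\le80$, so $pR_0\le81$.

If $\mathcal A$ holds and $pR(\hat w)\le\theta/100$, then (6.6) shows that $\hat u=-V^T\hat v$ satisfies
$$|\hat u-u|\le|u\,s^T\hat v+V^T\hat v|+|u|\,|1-s^T\hat v|\le0.3.\tag{6.7}$$
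It remains to show that $P(|\hat u-u|\le0.3)\le\delta/2$.

*Step 2: side information.* Let $\mathcal G$ be generated by $V$, all $y_l$ and $f_l$, the first coordinates of all $x_l$, and $(\phi_l,g_l)$ for $l\le L$. Given $\mathcal G$, the projection of $u$ onto the orthogonal complement of $f_1,\dots,f_L$ has $J-L$ independent $N(0,1/J)$ coordinates.

Subtract $\theta^{1/2}Vf_l$ from the last $q$ coordinates of $x_l$. Call the resulting $q\times n$ matrix $\mathcal X$. Then $\hat u$ is a function of $(\mathcal G,\mathcal X)$. Write $\phi=(\phi_l)$, $g=(g_1,\dots,g_n)$ and $D=\operatorname{diag}(d_l)$. Given $(\mathcal G,u,g)$, integrating out $s$ and $H$ shows that the rows of $\mathcal X$ are independent centered Gaussian vectors with covariance
$$\mathcal K(\phi,g)=D+\frac\theta q(\phi\phi^T+g^T\Gamma g).$$

Let $\phi'$ agree with $\phi$ for $l\le L$ and vanish for $l>L$. Define a reference law $P'$ by replacing $\phi$ with $\phi'$ in this covariance, leaving the law of $(\mathcal G,u,g)$ unchanged. Under $P'$, the matrix $\mathcal X$ is independent of $u$ given $\mathcal G$.

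*Step 3: absorbing the signal in the nuisance factors.* For $j>L$ put $\nu_j=\lfloor L(L/j)^{3/4}\rfloor$. If $\nu_j=0$, set $b_j=0$. Otherwise let $G_j$ be the upper left $16\nu_j\times\nu_j$ block of $g$, and set
$$b_j=G_j(G_j^TG_j)^{-1}(\phi_1,\dots,\phi_{\nu_j})^T,$$
padded with zeros to length $16L$. Then $b_j$ is $\mathcal G$-measurable and
$$b_j^Tg_l=\phi_l\quad(l\le\nu_j),\qquad|\Gamma^{-1}b_j|\le(\nu_j/L)^{3/4}|b_j|.\tag{6.8}$$

Given $\phi$, the variable $|b_j|^2$ has the law of $\sum_{l\le\nu_j}\phi_l^2/\chi^2_{15\nu_j+1}$. Hence $E|b_j|^8\le C$. Also $E\phi_l^8\le C$. For $l>\nu_j$, the vector $g_l$ is independent of $(b_j,\phi)$, so $E(b_j^Tg_l)^8\le C$. These constants are absolute.

Put $g'_l=g_l$ for $l\le L$ and $g_j'=g_j+\phi_j\Gamma^{-1}b_j$ for $j>L$. Write
$$\mathcal K(\phi,g)-\mathcal K(\phi',g')=(\theta/q)\,\Delta.$$
The symmetric matrix $\Delta$ vanishes when both indices are at most $L$. Its other entries are
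$$\Delta_{jl}=\phi_j(\phi_l-b_j^Tg_l)\qquad(l\le L<j),$$
$$\Delta_{jl}=\phi_j\phi_l-\phi_jb_j^Tg_l-\phi_lb_l^Tg_j-\phi_j\phi_lb_j^T\Gamma^{-1}b_l\qquad(j,l>L).$$
Hölder's inequality gives $E\Delta_{jl}^2\le C$. By (6.8), $\Delta_{jl}=0$ for $l\le\nu_j$.

*Step 4: the information bound.* Condition on $(\mathcal G,u)$. Under $P$, the $g_j'$ with $j>L$ are independent $N(\phi_j\Gamma^{-1}b_j,I)$ vectors. Given them, $\mathcal X$ has row covariance $\mathcal K(\phi,g)$. The law $P'$ is obtained by taking these $g_j'$ standard Gaussian and using row covariance $\mathcal K(\phi',g')$.

For $\mathcal K,\mathcal K'\succeq D$, the two Kullback–Leibler divergences between $N(0,\mathcal K)$ and $N(0,\mathcal K')$ sum to
$$\tfrac12\operatorname{tr}\{\mathcal K^{-1}(\mathcal K-\mathcal K')\mathcal K'^{-1}(\mathcal K-\mathcal K')\}\le\tfrac12\|D^{-1/2}(\mathcal K-\mathcal K')D^{-1/2}\|_F^2.$$
Let $\mathrm{KL}$ be the divergence of $P$ from $P'$ for the variables $(\mathcal G,u,\mathcal X)$. The chain rule, data processing, (6.8) and (6.5) give
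$$\begin{aligned}\mathrm{KL}&\le\frac12\sum_{j>L}E|\phi_j\Gamma^{-1}b_j|^2+\frac{C\theta^2}{q}\sum_{j>L}\frac1{d_j}\sum_{l>\nu_j}\frac1{d_l}\\&\le C\sum_{j>L}\Big(\frac Lj\Big)^{9/8}+\frac{C\theta^2n^2}{qL}\sum_{j>L}\frac1{j^2}\Big(\frac jL\Big)^{3/4}\\&\le CL+\frac{C\theta^2n^2}{qL^2}\ \le\ C_2L.\end{aligned}$$
The constant $C_2$ is absolute. In particular it does not depend on $C_1$.

Let $\mathcal E=\{|\hat u-u|\le0.3\}$. By Step 2, Anderson's inequality and a Chernoff bound,
$$P'(\mathcal E)\le P(\chi^2_{J-L}\le0.09J)\le e^{0.18J}\,5^{-(J-L)/2}\le e^{-J/5}.$$
Data processing for the indicator of $\mathcal E$ gives $P(\mathcal E)\log\{1/P'(\mathcal E)\}\le\mathrm{KL}+\log2$. Hence $P(\mathcal E)\le5(C_2+1)/C_1$, which is at most $\delta/2$ for large $C_1$.

By (6.7), with probability at least $1-\delta$ the event $\mathcal A$ holds and $R(\hat w)\ge\theta R_0/8100$. □

*Proof of Theorem 4.* (i) Put $A=\hat\Sigma^{-1}$ if $\hat\Sigma\succ0$, and $A=I$ otherwise. Then $A$ is positive definite and equivariant. Fix a unit vector $u_0$ with $u_0^Te=2^{-1/2}$, and let $\Sigma_\theta=I+\theta u_0u_0^T$.

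The portfolio $p^{-1/2}(2e-2^{1/2}u_0)$ shows that $pR_0\le2$. The portfolio $w(A^{-1})$ has $pR\ge\theta\chi^2$, where $\chi=u_0^TAe/e^TAe$. We show that $|\chi|$ stays away from zero for some $\theta\asymp pn^{-1/2}$.

For any orthonormal pair $(u,z)$, some orthogonal matrix maps $u_0$ to $u$ and $e$ to $2^{-1/2}(u+z)$. By equivariance, $\chi$ under $\Sigma_\theta$ has the same law as
$$\frac{2^{1/2}(\alpha+\beta)}{\alpha+2\beta+\zeta},\qquad\alpha=u^TAu,\quad\beta=u^TAz,\quad\zeta=z^TAz,$$
under $I+\theta uu^T$.

Now draw $b\sim N(0,n^{-1/2}I_p)$, and set $\theta=|b|^2$ and $u=b/|b|$. Given $b$, let $z$ be uniform on the unit sphere of $u^\perp$ and independent of the data. Fix $\varepsilon\in(0,1)$. For large $n$,
$$\tfrac12pn^{-1/2}\le\theta\le2pn^{-1/2}\tag{6.9}$$
with probability at least $1-\varepsilon$, and then $\Sigma_\theta\in\mathcal S_1$.

Write $x_l=by_l+d_l^{1/2}\xi_l$ as before. Given the data and the $y_l$, the vector $b$ is Gaussian with covariance $s^2I$, where $s^{-2}=n^{1/2}+\sum_l y_l^2/d_l$. By (6.5), $s^2\ge\varepsilon/(4n^{1/2})$ with probability at least $1-\varepsilon$. Whatever the conditional mean of $b$, we have conditionally
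$$E\exp(-t\,b^TAb)\le(1+2ts^2\operatorname{tr}A)^{-1/2},\qquad t>0.$$
Taking $t=(2\varepsilon^2s^2\operatorname{tr}A)^{-1}$ shows that $b^TAb\ge\varepsilon^2s^2\operatorname{tr}A$ with probability at least $1-2\varepsilon$. On these events and (6.9),
$$\alpha\ge\varepsilon^3\operatorname{tr}A/(8p).$$

Next condition on $b$ and the data. Markov's inequality gives $\zeta\le2\operatorname{tr}A/(\varepsilon p)$ with probability at least $1-\varepsilon$. The variable $\beta$ is zero or has a symmetric unimodal density, so $|\alpha+\beta|\ge\varepsilon\alpha$ with probability at least $1-\varepsilon$.

Since $0<\alpha+2\beta+\zeta\le2(\alpha+\zeta)$, both (6.9) and $|\chi|\ge c(\varepsilon)$ hold with probability at least $1-6\varepsilon$. Some fixed $\theta$ satisfying (6.9) therefore has $P(|\chi|\ge c(\varepsilon))\ge1-6\varepsilon$. Take $\varepsilon=\delta/6$.

(ii) Put $\rho=pn^{-1/2}\ge1$, and use the decomposition in the proof of Theorem 2 with $M\asymp n^{1/2}$. The trace bound gives $\|N\|+\Lambda+\operatorname{tr}\Psi\le C\rho$. On the event (6.4), $\|E\|^2\le C\rho$, and therefore
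$$c(\Sigma+\rho I)\preceq ZZ^T+\rho I\preceq C(\Sigma+\rho I).$$
Thus $R(w(\hat\Sigma))\le CR_\rho$, and (2.1) completes the proof. □

For the general model we first compare $\Sigma$ with the returns that would be observed without noise.

**Lemma 3.** *Assume (D), (V), (A) and $M=\lfloor n/h\rfloor-1\ge2$. Let $U=(u_1,\dots,u_M)$ contain the pre-averaged returns of the $X(s)$. With probability at least $1-C/n$,*
$$\Sigma\preceq C(UU^T+\Lambda'I),\qquad UU^T\preceq C(\Sigma+\Lambda'I),\qquad\max_i|u_i|^2\le C\Lambda'.$$

*Proof of Lemma 3.* We have $u_i=\int D_i(t)\,dX_t$, where $D_i(t)$ is diagonal with entries in $[0,1]$. It vanishes outside the window $(v_{(i-1)h},v_{(i+1)h}]$, whose length is at most $2K/M$. At a given $t$, the indicators $1\{t_s^a\ge t\}$ and $1\{v_s\ge t\}$ differ for at most one $s$. So $\|D_i(t)-g_i(t)I\|\le1/h$, with $g_i$ as in (6.3). The difference vanishes under synchronous trading.

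Put $u_i^\circ=\int g_i\sigma\,dW$, $S_i=\int g_i^2c\,dt$ and $\omega=2K^2p/M$. Then $\operatorname{tr}S_i\le\omega$, and the properties of the weights give
$$\sum_iS_i\preceq\Sigma\preceq2\sum_iS_i+C\omega I.\tag{6.10}$$

Let $x$ be a continuous vector martingale started at zero with $\operatorname{tr}\langle x\rangle\le\omega$. By Itô's formula, $\cosh(\theta|x_t|)\exp(-\theta^2\operatorname{tr}\langle x\rangle_t/2)$ is a supermartingale. Hence
$$P(|x_t|^2>r)\le2e^{-r/(2\omega)}.\tag{6.11}$$
This also holds conditionally on the past at the start of a window.

Apply (6.11) to $u_i^\circ$ and to $\int(D_i-g_iI)\sigma\,dW$, and bound the drift by (D). With probability at least $1-C/n$,
$$\max_i|u_i^\circ|^2\le b:=6\omega\ell,\qquad\|U-U^\circ\|_F^2\le C(p/M+p\ell/h^2).\tag{6.12}$$
The term $p\ell/h^2$ is absent under synchronous trading. Since $1/h\le2M/n$, the second bound is at most $C\Lambda'$.

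Next let $G_i$ be adapted $p\times p$ matrices with $0\preceq G_i\preceq bI$, and let $\bar G_i$ be their conditional means given the past. By convexity, the logarithm of the conditional mean of $e^{\theta G_i/b}$ is at most $(e^\theta-1)\bar G_i/b$. Tropp (2011, Section 2) then shows that
$$\operatorname{tr}\exp\Big\{b^{-1}\sum_{i\le j}\big(\theta G_i-(e^\theta-1)\bar G_i\big)\Big\}$$
is a supermartingale in $j$, started at $p$. Taking $\theta=\pm1$ gives, with probability at least $1-2/n$,
$$\sum G_i\preceq2\sum\bar G_i+2b\ell I,\qquad\sum\bar G_i\preceq2\sum G_i+2b\ell I.\tag{6.13}$$

Windows of the same parity are disjoint. Within each parity class, apply (6.13) to $S_i$ and to $u_i^\circ u_i^{\circ T}1\{|u_i^\circ|^2\le b\}$. By Itô's isometry and (6.11), their conditional means differ by at most $C\omega/n$ in norm. On the event (6.12) no truncation occurs, so
$$\sum_iS_i\preceq4U^\circ U^{\circ T}+Cb\ell I,\qquad U^\circ U^{\circ T}\preceq4\sum_iS_i+Cb\ell I.$$
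Since $b\ell\le C\Lambda'$, the lemma follows from (6.10) and (6.12). □

*Proof of Theorem 5.* Condition on $(X,\mu,\sigma,W)$ in the event of Lemma 3, and let $\kappa\ge1$ be the constant there. Let $N$ be the positive part of $\Sigma-\kappa UU^T$. Then $\|N\|\le\kappa\Lambda'$ and $\operatorname{tr}N\le\operatorname{tr}\Sigma\le Kp$. So condition (a) of Lemma 1 holds.

Write $Z=U+E$ with $E=\Xi T$. Here $\Xi$ contains the $M+1$ block averages of the noise, and $T$ is the differencing matrix, with $\|T\|\le2$. Lemma 2 applies to $\Xi$ with $s^2=K/h\le2KM/n$.

Let $\Pi$ project onto the span of $e$ and the columns of $U$. Let $F$ be the off-diagonal part of $\Xi^TQ\Xi$. With conditional probability at least $1-Ce^{-M}$,
$$\vartheta^2:=\|\Pi E\|^2\le CM^2/n\le C\Lambda',\qquad\|F\|\le C\Lambda',$$
$$\|N^{1/2}QE\|^2\le C\frac Mn(p+M\Lambda')\le C\Lambda'^2.$$
The last step uses $pM/n=(p/M)(M^2/n)\le\Lambda'^2$. A union bound in Lemma 2(i) also shows that every row of $QE$ has squared norm at most $C(M/n)(M+\log p)\le C\Lambda'$. For large $C_0$, this gives (c), (d) and the row condition of Lemma 1.

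Finally we check (b). The diagonal of $\Xi^TQ\Xi$ contributes only a tridiagonal matrix to $E^TQE$. Therefore
$$E^TQE-B=T^TFT-\operatorname{tri}(T^TFT)-\operatorname{tri}(U^TQU+U^TQE+E^TQU).$$
The norm of a tridiagonal matrix is at most three times its largest absolute entry. Hence
$$\|E^TQE-B\|\le16\|F\|+3\max_i\big(|u_i|^2+2\vartheta|u_i|\big)\le C\Lambda'\le\rho/4.$$
Lemma 1 completes the proof. □

*Proof of Corollary 6.* Here $M\asymp m_*$ and $\ell\asymp\log n$. The first two terms of $\Lambda'$ are at most $Cr_p\ell^2$. If $p\le n^{4/3}$, then $m_*^3\le n^2$, so the third term is at most $Cr_p\ell$. Since $\rho\ge1$, Theorem 5 and (2.1) give both bounds. □

## References

Abbe, E., Fan, J., and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50(4):2359–2385.

Aït-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. *Journal of Econometrics*, 201(2):384–399.

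Cai, T. T., Hu, J., Li, Y., and Zheng, X. (2020). High-dimensional minimum variance portfolio estimation based on high-frequency data. *Journal of Econometrics*, 214(2):482–494.

Chang, J., Ding, Y., Shi, Z., and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Annals of Statistics*, 38(6):3487–3566.

Fan, J., Li, Y., and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. *Journal of the American Statistical Association*, 107(497):412–428.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5:225–242.

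Goldberg, L. R., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. *SIAM Journal on Financial Mathematics*, 13(2):521–550.

Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications*, 119(7):2249–2276.

Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21(169):1–16.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics*, 44(3):928–953.

Lam, C. and Feng, P. (2018). A nonparametric eigenvalue-regularized integrated covariance matrix estimator for asset return data. *Journal of Econometrics*, 206(1):226–257.

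Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics*, 40(2):1024–1060.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research*, 24(123):1–76.

Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Annals of Statistics*, 46(2):500–525.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *Journal of Multivariate Analysis*, 105(1):193–215.
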